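# Online Placement of Ideal Energy Storage in Linearized Distribution Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how much extra storage an operator needs if it must place and run its devices with no load forecast. We use the quadratic loss of the linearized branch-flow model, without line or voltage limits. Devices have no conversion loss or power limit and are installed half charged. Loads are arbitrary, and the benchmark is the best placement and schedule in hindsight, for $n$ buses and $T$ periods. For fixed $\epsilon$, we show that enlarging any given placement by a factor $O(\log T)$ lets a causal controller come within $1+\epsilon$ of that placement's perfect-foresight loss. We then let the operator also install capacity, irrevocably, as the loads unfold. If a given budget meets a given loss target in hindsight, the operator comes within $1+\epsilon$ of the target with $O(\log n\log T)$ times that budget. The hidden constants do not depend on the network. Both orders are optimal in the worst case, the first on one bus and the second on radial networks with $T\ge n$, even if the load distribution is known.**

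## I. Introduction

Storage is sited before the loads it will serve are known, and it is later operated without knowledge of the future. The literature largely treats these two decisions apart. Work on placement takes the load as given, either as a profile [1]–[5], as a set of scenarios [6], or through its distribution [7]. Work on causal operation takes the placement as given. For networks, [8] and [9] prove guarantees under stochastic assumptions; the main bound of [9], for example, is an additive gap for bounded i.i.d. disturbances. For a single device there are worst-case guarantees for peak shaving [10], [11] and energy purchases [12]. Regret against classes of storage policies is studied in [13].

Our starting point is the loss minimization problem of Tang and Low [1], [2], who describe the optimal placement when all loads follow one known shape. They ask in [1, Section IV-C] whether a placement computed from a forecast remains good under the actual loads, and they name unequal shapes and uncertainty as open directions. Their simulations are encouraging, but the schedule in them is still chosen with full knowledge of the perturbed loads. We remove all assumptions on the loads, require every decision to be causal, and measure the cost in extra capacity.

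We prove three results for ideal devices in the linearized model. First, for a fixed accuracy, a uniform enlargement by $O(\log T)$ protects any placement against the loss of foresight in operation (Theorem 1). Second, the placement itself can be built online, at the cost of a further factor $O(\log n)$ (Theorem 2). The rule is to double the capacity at a bus whenever a measure of its accumulated voltage variation grows by a fixed amount. Third, both logarithms are necessary in the worst case, and on suitable radial networks with $T\ge n$ they multiply (Theorem 3). We know of no earlier guarantee for joint placement and operation against arbitrary loads. Our constants are large, so these are scaling laws and not sizing recommendations.

In terms of cumulative injections, operation amounts to chasing a moving box with a squared movement cost. General results on such problems do not give Theorem 1. The competitive ratio of convex body chasing grows with the dimension [14], and the dimension-free bounds of [15] for squared movement require quadratic growth of the stage cost, which a capacity constraint lacks.

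We borrow several ideas. Comparison with a less well equipped optimum goes back to [16]. Our controller thresholds a signal separately at each time scale, as in wavelet shrinkage [17], and the doubling rule is adapted from online covering [18]. The lower bound combines accelerating arrivals, familiar from speed scaling [19], with a hierarchy like those used for online facility location [20].

## II. Problem Formulation

### A. Network Model

Consider a radial network with a substation and $n$ other buses. In the linearized branch-flow model [21], the flow on a line is the sum of the net injections below it. As in [1], we take voltages to be 1 pu in the loss formula and drop the reactive term, which storage does not affect. The loss caused by net injections $x\in\mathbb R^n$ is then $x^{\mathsf T}Rx$, where $R_{ii'}$ is the resistance shared by the paths from $i$ and $i'$ to the substation. Our upper bounds use only that $R$ is symmetric and positive definite, so they also cover quadratic loss models of meshed networks.

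We write $\langle x,y\rangle=x^{\mathsf T}Ry$ and $\|x\|^2=\langle x,x\rangle$. The ordinary dot product is $x\cdot y$. Absolute values of vectors and inequalities between them are entrywise.

### B. Load and Storage Model

There are $T\ge2$ periods. The background injections $p_1,\dots,p_T\in\mathbb R^n$ are arbitrary. Let $b_t\in\mathbb R^n$ be the state of charge measured from half full, so that capacities $B\ge0$ impose $|b_t|\le B/2$. There are no other constraints on the devices. With $\Delta b_t=b_t-b_{t-1}$, the total loss is
$$L=\sum_{t=1}^T\|p_t-\Delta b_t\|^2 .$$

### C. Placement With and Without Foresight

The perfect-foresight losses for a placement $B$ and for a budget $B_{\rm tot}$ are
$$L^*(B)=\min_{|b_0|,\dots,|b_T|\le B/2}L,\qquad L^*_{\rm tot}=\min_{B\ge0,\ \mathbf 1\cdot B\le B_{\rm tot}}L^*(B).$$
This is the problem of [1] in discrete form, with arbitrary loads. The initial and final charges are free, so the benchmark is at least as good as any cyclic schedule.

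A *planner* knows $R$ and $T$ and starts with $b_0=0$ and $B_0=0$. In period $t$ it observes $p_t$. It then chooses capacities $B_t\ge B_{t-1}$ and a charge $|b_t|\le B_t/2$, using only $p_1,\dots,p_t$. Thus capacity arrives half charged and can never be moved or removed. A *controller* is a planner whose capacities are the same in all periods and are fixed in advance.

## III. Main Results

### A. The Capacity That Replaces a Forecast

For $\epsilon\in(0,1]$, let $g$ be the least positive integer with $2^g\ge1+16g/\epsilon$, and put
$$m=g+1,\qquad S=\lceil\log_2T\rceil,\qquad N=\lceil\log_2 2n\rceil .$$
Then $m\ge8$ and $m=O(\log(2/\epsilon))$. All statements below refer to the model of Section II.

**Theorem 1 (Operation).** For every $B\ge0$ there is a deterministic controller with capacities $12m(2S+1)B/\epsilon$ such that, for every injection sequence,
$$L\le(1+\epsilon)L^*(B).$$
It solves one convex quadratic program per period.

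**Theorem 2 (Placement and operation).** Let $\Gamma=48mN(2S+1)/\epsilon^2$. For every budget $B_{\rm tot}>0$ and loss target $\Lambda>0$ there is a deterministic planner such that, for every injection sequence,
$$L\le(1+\epsilon)\left(L^*_{\rm tot}+\epsilon\Lambda\right),\qquad \mathbf 1\cdot B_T\le\Gamma\left(1+\frac{L^*_{\rm tot}}{\Lambda}\right)B_{\rm tot}.$$
In particular, if $L^*_{\rm tot}\le\Lambda$, its loss is at most $(1+\epsilon)^2\Lambda$ and its total capacity is at most $2\Gamma B_{\rm tot}$. In that case it solves at most $T+n\log_2(4N/\epsilon)$ convex quadratic programs.

If capacity has a price, neither a budget nor a target is needed.

**Corollary 1 (Total cost).** For every price $\gamma>0$ there is a deterministic planner such that, for every injection sequence,
$$\gamma\,\mathbf 1\cdot B_T+L\le O(\log 2n\,\log T)\ \min_{B\ge0}\left(\gamma\,\mathbf 1\cdot B+L^*(B)\right),$$
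with an absolute implied constant.

The bounds of Theorem 2 are affine in $L^*_{\rm tot}$. For random injections with $\mathbb EL^*_{\rm tot}\le\Lambda$, they therefore give $\mathbb EL\le4\Lambda$ and $\mathbb E[\mathbf 1\cdot B_T]\le2\Gamma B_{\rm tot}$. The next theorem shows that the order of $\Gamma$ in $n$ and $T$ cannot be improved.

**Theorem 3 (Lower bounds).** Let $\rho\ge1$, and let $q\ge32\rho$, $D\ge1$ and $h\ge1$ be integers. In each case below there are a network, a target $\Lambda$ and a random injection sequence with $\mathbb EL^*_{\rm tot}\le\Lambda$. The stated bound holds for every planner with $\mathbb EL\le\rho\Lambda$, even one that is randomized and knows the distribution.

1) If $T\ge2q^{2D}$, the network has one bus, $B_{\rm tot}=1$, and $\mathbb EB_T\ge D/4$.
2) If $T\ge4(2q)^hq^{2D}$, the network is radial with fewer than $4^{h+1}$ buses, $B_{\rm tot}=2$, and $\mathbb E[\mathbf 1\cdot B_T]\ge hD/8$.

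Fix $\rho$ and take $q=\lceil32\rho\rceil$. Part 1 shows that a controller with loss ratio $\rho$ needs a capacity factor $\Omega(\log T)$. For large $n$ and $T\ge n$, take $h=\lfloor\log n/(2\log2q)\rfloor$ and $D=\lfloor\log(T/16)/(4\log q)\rfloor$ in part 2, and attach any spare buses to the substation without load. This gives the factor $\Omega(\log n\log T)$.

### B. The Planner

For $k\in\mathbb R^n_+$, let $\Pi_k$ be the projection onto the box $\{|x|\le k\}$ in the norm $\|\cdot\|$, and let $\Theta_kx=x-\Pi_kx$. The function $\|\Theta_kx\|^2$ is the squared distance to the box. It is nonincreasing in $k$ and convex in $x$, with gradient $2\Theta_kx$ with respect to $\langle\cdot,\cdot\rangle$. We will use
$$|\langle x,y\rangle|\le k\cdot|Ry|\ \text{ if }|x|\le k,\qquad \langle\Theta_kx,\Pi_kx\rangle=k\cdot|R\Theta_kx|.\tag{1}$$
The equality holds because $\Pi_kx$ maximizes $\langle\Theta_kx,\cdot\rangle$ over the box.

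For each time scale $j=0,\dots,S$, put
$$\lambda_j=2^{-j},\qquad w_j=2\lambda_j/\epsilon .$$
The planner keeps a vector $\xi_{j,t}$ for each scale, with $\xi_{j,0}=0$. It also keeps a box size $k$, initially $k_0$, and a counter $c_i$ at each bus, initially zero. The vector $k_0$ and a threshold $\tau\in(0,\infty]$ are parameters.

*Trials.* A trial in period $t$ with box size $k$ solves
$$\min_{u\in\mathbb R^n}\ \|p_t-u\|^2+\sum_jw_j\|\Theta_k\xi_j\|^2,\qquad\text{where }\xi_j=(1-\lambda_j)\xi_{j,t-1}+u.\tag{2}$$
This is a convex quadratic program once the nearest points of the box are included as variables. At the minimizer, set
$$\pi_j=\Pi_k\xi_j,\qquad\theta_j=\Theta_k\xi_j,\qquad v=p_t-u,\qquad y=\sum_jw_j^2|R\theta_j|.$$
The optimality condition is $v=\sum_jw_j\theta_j$.

*Placement.* In period $t$ the planner repeats the following steps until the weights assigned in that period sum to one.

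1) Run a trial with the current $k$.
2) Give it the largest weight $\alpha$ for which the period's total weight is at most one and $c+\alpha y\le\tau\mathbf 1$. Replace $c$ by $c+\alpha y$.
3) At every bus with $c_i=\tau$, double $k_i$ and reset $c_i$ to zero.

Taking $u=0$ in (2) bounds $y$ independently of $k$. Hence a period has finitely many doublings, and so finitely many trials.

Let $u_t,v_t,\xi_{j,t},\pi_{j,t},\theta_{j,t}$ be the weighted averages over the trials of period $t$, and let $k_t$ be the box size at the end of the period. Then
$$\xi_{j,t}=(1-\lambda_j)\xi_{j,t-1}+u_t=\pi_{j,t}+\theta_{j,t},\qquad|\pi_{j,t}|\le k_t,\qquad v_t=p_t-u_t.\tag{3}$$

*Schedule.* Filters act on sequences that vanish for $t\le0$. Let $\sigma$ be the unit delay, so that $\Delta=1-\sigma$ and $\Delta^{-1}$ is the running sum. Define the exponential averages $A_j=\lambda_j/(1-(1-\lambda_j)\sigma)$ and the causal filters
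$$G_j=(A_j+A_{j+1})A_{j+1}\quad(j<S),\qquad G_S=\lambda_S\Delta^{-1}A_S .$$
The planner sets
$$b_t=\sum_j(G_j\pi_j)_t,\qquad B_t=2(2S+1)k_t .\tag{4}$$

### C. Implications for Planning

By Theorem 1, any placement produced by a deterministic or scenario-based study can be kept, in the same proportions. After a uniform enlargement it attains causally, within $1+\epsilon$, the loss that the original placement would attain with foresight on whatever loads occur.

The placement rule has a physical reading. In the linearized model, $Rv$ is proportional to the change in squared voltage caused by injections $v$, and $w_jR\theta_j$ is the part assigned to time scale $2^j$. The vector $y$ weights each part by its frequency, so $y_i$ is a proxy for the voltage variation per period at bus $i$. This parallels the link between price variation and the marginal value of storage in [7].

## IV. Proofs of the Upper Bounds

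We first show that the actual net injection is close to $v_t$, and then compare $v_t$ with the optimum. The arguments remain valid if the run stops before period $T$.

### A. The Filters

**Lemma 1.** The schedule (4) is feasible, and $p_t-\Delta b_t=v_t+e_t$ with
$$\sum_t\|e_t\|^2\le\frac{\epsilon^2}{2}\sum_{j,t}w_j^2\|\theta_{j,t}\|^2 .$$

*Proof:* Each $A_j$ has a nonnegative kernel of mass one. Hence $G_j$ has a nonnegative kernel of mass two for $j<S$. The kernel of $G_S$ is nonnegative, with mass at most $\lambda_ST\le1$ on the first $T$ lags. Since $k_t$ is nondecreasing, $|b_t|\le(2S+1)k_t$.

From $A_j^{-1}=\Delta/\lambda_j+\sigma$ we get $A_j-A_{j+1}=\Delta A_jA_{j+1}/\lambda_j$. By (3), $\xi_j=A_ju/\lambda_j$ as sequences. Therefore
$$\sum_j\Delta G_j\xi_j=\sum_{j<S}(A_j^2-A_{j+1}^2)u+A_S^2u=u,$$
because $A_0=1$. It follows that $p-\Delta b=v+e$ with $e=\sum_j\Delta G_j\theta_j$.

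Now regard $\sigma$ as a point of the unit circle and let $s=|1-\sigma|^2$. Then $|A_j|^{-2}=1+s(4^j-2^j)$. Thus $|A_{j+1}|\le|A_j|$ and $|A_{j+1}|^{-2}-|A_j|^{-2}\ge2s4^j$. For $j<S$,
$$|\Delta G_j/\lambda_j|^2\le4s4^j|A_j|^2|A_{j+1}|^2\le2\left(|A_j|^2-|A_{j+1}|^2\right).$$
Also $\Delta G_S/\lambda_S=A_S$, so $\sum_j|\Delta G_j/\lambda_j|^2\le2$. Extend each $\theta_j$ by zero after the last period. The Cauchy–Schwarz inequality and Parseval's identity give $\sum_t\|e_t\|^2\le2\sum_{j,t}\lambda_j^2\|\theta_{j,t}\|^2$. Finally, $\lambda_j=\epsilon w_j/2$. ∎

### B. A Single Trial

Fix any $B\ge0$, which the planner need not know. Let $b^*$ attain $L^*(B)$, and let $x_t^*=p_t-\Delta b_t^*$. Define
$$\zeta_{j,t}=(1-\lambda_j)\zeta_{j,t-1}+\Delta b_t^*,\qquad\zeta_{j,0}=0 .$$
We have $b_t^*-\zeta_{j,t}=\lambda_jb^*_{t-1}+(1-\lambda_j)(b^*_{t-1}-\zeta_{j,t-1})$. By induction this vector is a convex combination of values of $b^*$, so $|\zeta_{j,t}|\le B$.

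Put $\eta_{j,t}=\xi_{j,t}-\zeta_{j,t}$ and $\eta_t=(\eta_{j,t})_j$. The potential measures the distance of these vectors from a second box, whose size depends on $B$:
$$\mu=\frac{8m+\epsilon}{8m+7\epsilon},\qquad k'=\mu(B+k),\qquad\Phi_k(\eta)=\sum_jw_j(1-\lambda_j)\|\Theta_{k'}\eta_j\|^2 .$$
It is nonnegative, convex in $\eta$ and nonincreasing in $k$. Note that $7/9\le\mu\le1$.

**Lemma 2.** For a trial in period $t$ with box size $k$, let $\eta_j=\xi_j-\zeta_{j,t}$. Then
$$\|v\|^2+\frac\epsilon2\sum_jw_j^2\|\theta_j\|^2+\Phi_k(\eta)-\Phi_k(\eta_{t-1})\le\|x_t^*\|^2+\left(2mB-\frac\epsilon3k\right)\cdot y.\tag{5}$$

*Proof:* Let $\omega_j=\Theta_{k'}\eta_j$, $\omega=\sum_jw_j\omega_j$ and $d_j=\theta_j-\omega_j$. Expanding $\|x_t^*-\omega\|^2\ge0$ gives
$$\|v\|^2+2\langle\omega,x_t^*-v\rangle\le\|x_t^*\|^2+\|v-\omega\|^2.\tag{6}$$

*Step 1: the inner product.* For every $j$,
$$x_t^*-v=u-\Delta b_t^*=\lambda_j\eta_j+(1-\lambda_j)(\eta_j-\eta_{j,t-1}).$$
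By (1), $\langle\omega_j,\eta_j\rangle=\|\omega_j\|^2+k'\cdot|R\omega_j|$. By convexity,
$$2\langle\omega_j,\eta_j-\eta_{j,t-1}\rangle\ge\|\omega_j\|^2-\|\Theta_{k'}\eta_{j,t-1}\|^2 .$$
Since $2\lambda_j=\epsilon w_j$,
$$2\langle\omega,x_t^*-v\rangle\ge\epsilon\sum_jw_j^2\left(\|\omega_j\|^2+k'\cdot|R\omega_j|\right)+\Phi_k(\eta)-\Phi_k(\eta_{t-1}).$$
Insert this in (6) and use $\frac12\|\theta_j\|^2\le\|\omega_j\|^2+\|d_j\|^2$. The left side of (5) is then at most
$$\|x_t^*\|^2+\Big\|\sum_jw_jd_j\Big\|^2+\epsilon\sum_jw_j^2\left(\|d_j\|^2-k'\cdot|R\omega_j|\right).\tag{7}$$

*Step 2: one scale.* We have $d_j=\zeta_{j,t}+\Pi_{k'}\eta_j-\pi_j$. Apply (1) to each term of $\|d_j\|^2=\langle\theta_j,d_j\rangle-\langle\omega_j,d_j\rangle$ to get
$$\|d_j\|^2\le(B+k'-k)\cdot|R\theta_j|+(B+k-k')\cdot|R\omega_j|.\tag{8}$$

*Step 3: different scales.* The same expression shows that $|d_{j'}|\le B+k+k'$ for every $j'$. By (1),
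$$|\langle d_{j'},d_j\rangle|\le H_j:=(B+k+k')\cdot\left(|R\theta_j|+|R\omega_j|\right).$$
Split the scales into residue classes modulo $g$. Within a class, the weights $w_{j'}$ with $j'>j$ sum to at most $w_j/(2^g-1)$. Apply the Cauchy–Schwarz inequality across the classes and expand the square within each:
$$\Big\|\sum_jw_jd_j\Big\|^2\le g\sum_jw_j^2\left(\|d_j\|^2+\frac{2H_j}{2^g-1}\right)\le\sum_jw_j^2\left(g\|d_j\|^2+\frac\epsilon8H_j\right).$$
No factor depending on $n$ or $S$ is lost here.

*Step 4: collecting terms.* Since $g+\epsilon\le m$, expression (7) is at most
$$\|x_t^*\|^2+\sum_jw_j^2\left(m\|d_j\|^2+\frac\epsilon8H_j-\epsilon k'\cdot|R\omega_j|\right).$$
Substitute (8). Inside the parentheses, the coefficient of $|R\omega_j|$ is
$$\left(m+\tfrac\epsilon8\right)(B+k)-\left(m+\tfrac{7\epsilon}8\right)k'=0 .$$
Using $(m+\frac\epsilon8)\mu=m+\frac\epsilon8-\frac{3\epsilon\mu}4$, the coefficient of $|R\theta_j|$ is
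$$\left(m+\tfrac\epsilon8\right)(B+k')-\left(m-\tfrac\epsilon8\right)k=2mB+\tfrac\epsilon4(1-3\mu)(B+k)\le2mB-\tfrac\epsilon3k .$$
This proves (5). ∎

### C. Summing Over Time

Average (5) over the trials of period $t$. Each of them has $k_{t-1}\le k\le k_t$. Hence the average of $\Phi_k(\eta)$ is at least $\Phi_{k_t}(\eta_t)$, and each $\Phi_k(\eta_{t-1})$ is at most $\Phi_{k_{t-1}}(\eta_{t-1})$. The other terms on the left of (5) are convex, so Jensen's inequality applies to them.

When we sum over $t$, the potential telescopes, and it starts at zero. Moreover $\|v_t+e_t\|^2\le(1+\epsilon)(\|v_t\|^2+\|e_t\|^2/\epsilon)$. With Lemma 1 we obtain, for every $B\ge0$,
$$\frac L{1+\epsilon}\le L^*(B)+\sum_{\rm trials}\alpha\left(2mB-\frac\epsilon3k\right)\cdot y.\tag{9}$$

*Proof of Theorem 1:* Take $k_0=6mB/\epsilon$ and $\tau=\infty$. Each period has one trial, $k$ never changes, and the sum in (9) vanishes. The capacities are given by (4). ∎

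*Proof of Theorem 2:* Take
$$k_0=\frac{12mB_{\rm tot}}{\epsilon n}\mathbf 1,\qquad\tau=\frac{\epsilon\Lambda}{2mNB_{\rm tot}},$$
and apply (9) with a placement $B$ that attains $L^*_{\rm tot}$. At each bus,
$$2mB_i-\frac\epsilon3k_i\le2mB_i\,\mathbb I\{k_i<12mB_i/\epsilon\}-\frac\epsilon6k_i .$$
Since $B_i\le B_{\rm tot}$, the indicator equals one for at most $N$ of the successive values of $k_i$. The trials run with one value of $k_i$ have $\sum\alpha y_i\le\tau$, with equality if that value is then doubled. The values that are doubled sum to $(k_T-k_0)_i$. Hence
$$\frac L{1+\epsilon}+\frac{\epsilon\tau}6\,\mathbf 1\cdot(k_T-k_0)\le L^*_{\rm tot}+2mN\tau B_{\rm tot}=L^*_{\rm tot}+\epsilon\Lambda .$$
Both terms on the left are nonnegative. The first gives the loss bound. The second gives
$$\mathbf 1\cdot k_T\le\frac{24mN}{\epsilon^2}\left(1+\frac{L^*_{\rm tot}}\Lambda\right)B_{\rm tot},$$
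and the capacity bound follows from (4).

Every trial except possibly the last of its period causes a doubling. By concavity of the logarithm there are at most $n\log_2(\mathbf 1\cdot k_T/\mathbf 1\cdot k_0)$ doublings. This is at most $n\log_2(4N/\epsilon)$ when $L^*_{\rm tot}\le\Lambda$. ∎

*Proof of Corollary 1:* Let $V_t$ be the hindsight minimum of the total cost for the first $t$ periods. It is known at time $t$ and is nondecreasing. While $V_t=0$ the injections vanish, and the planner does nothing. Afterwards let $\Lambda_t$ be the least integer power of two with $\Lambda_t\ge V_t$.

Whenever $\Lambda_t$ takes a new value, hold the charge of all existing devices fixed. Starting in that period, run a new copy of the planner of Theorem 2 on new devices, with $\epsilon=1$, $\Lambda=\Lambda_t$ and $B_{\rm tot}=\Lambda_t/\gamma$.

Consider one copy and the hindsight optimum at its last period. Restricted to the periods that the copy serves, this optimum has total capacity at most $B_{\rm tot}$ and loss at most $\Lambda$. The copy therefore costs at most $(2\Gamma+4)\Lambda$. The values of $\Lambda$ sum to at most $4V_T$. ∎

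## V. Proof of the Lower Bounds

### A. Bursts of Unknown Length

A *block* has $2q^D$ periods. It begins with stages $s=1,\dots,D$, where stage $s$ lasts $q^{D-s}$ periods. These fit in the first half of the block. Draw $\nu\in\{1,\dots,D\}$ with $\mathbb P(\nu\ge s)=q^{1-s}$. The scalar signal $f_t$ equals $q^{s-D}$ during each stage $s\le\nu$ and is zero otherwise. Each active stage thus delivers one unit of energy, $q$ times faster than the stage before.

With foresight, one can store all of stage $\nu$ and release it evenly over the second half of the block. Let $z_t\in[0,1]$ be the stored energy, which is zero at both ends of the block. Over one block,
$$\begin{aligned}\mathbb E\sum_t(f_t-\Delta z_t)^2&=\mathbb E\sum_{s=0}^{\nu-1}q^{s-D}=Dq^{-D},\\ \mathbb E\sum_t(\Delta z_t)^2&=\mathbb E\,q^{\nu-D}+q^{-D}\le(Dq+1)q^{-D}\le(2q-1)Dq^{-D}.\end{aligned}\tag{10}$$
A causal planner cannot tell which stage is the last.

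**Lemma 3.** Let $f$ consist of $K\ge q^D$ independent blocks. Let the scalars $\beta_t$ and $C_t$, $t\ge0$, depend only on $f_1,\dots,f_t$ and on randomness independent of $f$. Suppose that $|\beta_t|\le C_t/2$ and that $C_t$ is nondecreasing, with final value $C$. Then
$$\mathbb E\sum_t(f_t-\Delta\beta_t)^2\ge\frac D4Kq^{1-D}\left(\mathbb P(C<D/2)-\frac18\right).$$

*Proof:* Fix a block, and condition on the earlier blocks and the independent randomness. In the run with $\nu=D$, let $X_s$ be the sum of $f_t-\Delta\beta_t$ over stage $s$. Every run with $\nu\ge s$ agrees with this one through stage $s$. By the Cauchy–Schwarz inequality, the conditional expected cost of the block is at least
$$\sum_sq^{1-s}\frac{X_s^2}{q^{D-s}}=\mathbb P(\nu=D)\sum_sX_s^2 .$$
If the capacity at the end of the block is below $D/2$ in the run with $\nu=D$, then $\sum_sX_s\ge D/2$, and so $\sum_sX_s^2\ge D/4$.

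Let $Z$ be the number of blocks with $\nu=D$. Summing over blocks, and using that $C_t\le C$, the expected cost is at least $\frac D4\mathbb E[Z\,\mathbb I\{C<D/2\}]$. The variable $Z$ has mean $\bar Z=Kq^{1-D}\ge16$ and variance at most $\bar Z$. Hence
$$\mathbb E(\bar Z-Z)^+=\tfrac12\mathbb E|Z-\bar Z|\le\tfrac12\bar Z^{1/2}\le\bar Z/8 .$$
It follows that $\mathbb E[Z\,\mathbb I\{C<D/2\}]\ge\bar Z\left(\mathbb P(C<D/2)-\frac18\right)$. ∎

In both constructions below, the injections are zero in any remaining periods.

*Proof of Theorem 3(1):* Take a line of unit resistance, let $p=f$ with $K=q^D$ blocks, and let $\Lambda=D$. By (10), $\mathbb EL^*_{\rm tot}\le\Lambda$. If $\mathbb EL\le\rho D$, Lemma 3 gives $\mathbb P(B_T<D/2)\le\frac18+4\rho/q\le\frac12$. Thus $\mathbb EB_T\ge D/4$. ∎

### B. Locations Revealed One Level at a Time

*Proof of Theorem 3(2):* Take a complete 4-ary tree of depth $h$ rooted at the substation. The line entering a bus at depth $\ell$ has resistance $q^{-\ell}$. Mark the root. Each marked node of depth less than $h$ independently marks a uniformly random ordered pair of its four children, with signs $+1$ and $-1$. There are $2^\ell$ marked buses at depth $\ell$, and we index them by the signs along their paths.

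There are $h$ phases. Phase $\ell$ uses a fresh signal $f$ of $K_\ell=(2q)^\ell q^D$ blocks. A marked bus at depth $\ell$ with sign $\chi$ injects $\chi2^{-\ell}f_t$, and all other injections are zero. The phases last at most $4(2q)^hq^{2D}$ periods in total. Let $\Lambda=2hD$.

*Loss with foresight.* Put capacity $2^{1-h}$ at each marked leaf, for a total of two. In phase $\ell$, give the leaf the charge $\chi2^{-h}z_t$, where $\chi$ is the sign of the depth-$\ell$ bus on its path. The flows of marked siblings cancel, so the lines at depths less than $\ell$ carry nothing. The lines at depth $\ell$ together lose $(2q)^{-\ell}(f_t-\Delta z_t)^2$. The deeper lines together lose
$$\sum_{\ell'>\ell}(2q)^{-\ell'}(\Delta z_t)^2\le\frac{(2q)^{-\ell}}{2q-1}(\Delta z_t)^2 .$$
By (10), each phase has expected loss at most $2D$. Hence $\mathbb EL^*_{\rm tot}\le\Lambda$.

*Capacity needed in each phase.* Call a marked bus at depth $\ell$ *short* if its subtree, including itself, has capacity less than $2^{-\ell}D/2$ at the end of phase $\ell$. Let $a_\ell$ be the expected fraction of marked depth-$\ell$ buses that are short.

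In phase $\ell$, the flow on the line entering a marked depth-$\ell$ bus is $\chi2^{-\ell}(f_t-\Delta\beta_t)$, where $\beta_t$ is $\chi2^\ell$ times the total charge in its subtree. Apply Lemma 3 to each such line, counting the marks and the earlier phases as independent randomness. Multiply by $q^{-\ell}4^{-\ell}$ and sum over the lines and the phases:
$$\frac{qD}4\sum_{\ell=1}^h\left(a_\ell-\frac18\right)\le\mathbb EL\le2\rho hD .$$
Since $q\ge32\rho$, we get $\sum_\ell a_\ell\le h/2$.

*Stranded capacity.* Let $W_\ell$ be the union of the subtrees of the marked buses at depth $\ell$, and let $W_{h+1}=\varnothing$. At the end of phase $\ell$, the expected capacity in $W_\ell$ is at least $(1-a_\ell)D/2$. Given the marks down to depth $\ell$, the next level of marks is independent of everything the planner has done so far. Each bus of $W_\ell$ therefore lies outside $W_{\ell+1}$ with conditional probability at least $1/2$. The sets $W_\ell\setminus W_{\ell+1}$ are disjoint, and capacity is never removed. Therefore
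$$\mathbb E[\mathbf 1\cdot B_T]\ge\sum_{\ell=1}^h(1-a_\ell)\frac D4\ge\frac{hD}8 .\qquad∎$$

## VI. Discussion

### A. Other Operating Costs

The upper bounds do not require the cost to be exactly quadratic. Suppose the cost in period $t$ is $F_t(p_t-\Delta b_t)$, where $F_t:\mathbb R^n\to[0,\infty)$ is differentiable and is revealed with $p_t$. Suppose also that $F_t-\|\cdot\|^2$ and $M\|\cdot\|^2-F_t$ are convex, for a known $M\ge1$.

Replace the first term of (2) by $F_t(\tilde x)$, where $\tilde x=p_t-u$. The optimality condition now says that $v=\sum_jw_j\theta_j$ is half the gradient of $F_t$ at $\tilde x$. Strong convexity gives, in place of (6),
$$F_t(\tilde x)+2\langle\omega,x_t^*-\tilde x\rangle\le F_t(x_t^*)+\|v-\omega\|^2 .$$
Since $x_t^*-\tilde x=u-\Delta b_t^*$, the rest of Lemma 2 is unchanged. Smoothness and nonnegativity give $\|\nabla F_t\|^2\le4MF_t$, and so
$$F_t(\tilde x+e)\le\left(\sqrt{F_t(\tilde x)}+\sqrt M\|e\|\right)^2\le(1+M\epsilon)\left(F_t(\tilde x)+\|e\|^2/\epsilon\right).$$
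Thus (9) holds with $1+M\epsilon$ in the denominator. Running the planner with parameter $\epsilon/M$ gives the loss bounds of Theorems 1 and 2, with $\epsilon/M$ in the capacity bounds. This covers resistances that vary within fixed ratios, and quadratic penalties on violations of linearized line and voltage limits.

### B. Base Load

Our guarantees are relative to the total loss, not to the loss saved by storage. When a known constant base injection $\bar p$ dominates the loss, one can use $F_t(x)=\|x-\bar p\|^2$. The factor $1+\epsilon$ then multiplies only the fluctuating part. The difference between the two objectives depends on the schedule only through the boundary term $2\langle\bar p,b_T-b_0\rangle$.

## VII. Conclusion

For ideal storage in the linearized loss model, and at a fixed accuracy, we have found the worst-case order of the extra capacity that replaces a load forecast. The factor is $\Theta(\log T)$ when the placement is given. It is $\Theta(\log n\log T)$, for $T\ge n$, when the placement must also be chosen online. The upper bounds need no common load shape and no statistical model.

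Several questions remain. First, we have not determined the best dependence on $\epsilon$, and much smaller constants would be needed in practice. Second, our proofs do not cover power limits, conversion losses, hard network limits or the exact nonlinear power flow equations. Third, Theorem 2 lets capacity be installed without delay, and the effect of construction lead times is open.
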